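# SHARPER CONVERGENCE BOUNDS AND ADAPTIVE PARAMETERS FOR THE INNER-OUTER PAGERANK ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We improve the convergence theory of the inner-outer PageRank iteration of Gleich, Gray, Greif, and Lau, started from the teleportation vector. Its known contraction factors tend to 1 with the damping factor $\alpha$. We show that on any given graph, with a fixed inner damping factor and at least two inner iterations per outer step, the linear rate stays bounded away from 1 as $\alpha\to1$. With the best fixed parameters, reaching a 1-norm residual $\tau$ takes $\Theta(\tau^{-1}\sqrt{\log(1/\tau)})$ matrix-vector products in the worst case over graphs and damping factors. A parameter-free variant reduces this to $O(1/\tau)$ and never takes more than twice as many products as the power method. It also competes with every averaging scheme on every instance: if some convex combination of the power iterates numbered $L$ to $L+M$, with $M\ge1$, has residual at most $\tau/4$, then it stops after $O(L+M\log(1/\tau))$ products.

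**Key words.** PageRank, inner-outer iterations, damping factor, power method, adaptive parameters, lower bounds

**AMS subject classifications.** 65F10, 65F15, 65C40

## 1. Introduction

PageRank scores the nodes of a directed graph by the stationary distribution of a random walk that follows a link with probability $\alpha$, the *damping factor*, and otherwise restarts. On large graphs the cost of computing it is measured in matrix-vector products, and this cost can be large when $\alpha$ is near 1. Gleich, Gray, Greif, and Lau [9] proposed solving a sequence of problems with a smaller damping factor $\beta$. Their main convergence result [9, Lemma 4.1] says that, with exact inner solves, each outer step contracts the error by $(\alpha-\beta)/(1-\beta)$. This factor tends to 1 with $\alpha$. So does its extension to inexact solves [1, 8], which never certifies a gain over the power method for equal work. Two questions left open in [9] are how to choose the parameters dynamically, and whether the apparent insensitivity of the method to eigenvalues on the unit circle can be proved.

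In this paper we improve that lemma and answer both questions. All results are for the 1-norm, in exact arithmetic, with the teleportation vector as the initial guess. Theorem 4.2 shows that outer steps with at least two inner iterations contribute a further geometric factor, which depends on the graph but does not degenerate as $\alpha\to1$. Theorem 4.3 determines the worst-case total work for a fixed $\beta\in[\alpha/2,\alpha)$ up to a constant. Theorem 5.2 shows that a doubling rule for $\beta$ has a better worst case than every fixed choice, and compares it, instance by instance, with the best average of power iterates chosen in hindsight.

Section 2 sets up the problem and reviews earlier work. Section 3 writes the iteration in polynomial form, and section 4 analyzes it for fixed $\beta$. Section 5 presents the adaptive algorithm and lower bounds. An example is given in section 6, and section 7 concludes.

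## 2. The PageRank problem and its conditioning

Let $P$ be column stochastic, let $v$ be a probability vector, and let $0<\alpha<1$. Put $B=\alpha P$. The PageRank vector $x$ solves

$$(I-B)x=(1-\alpha)v.$$

An approximation $x_k$ has error $e_k=x_k-x$ and residual

$$r_k=(1-\alpha)v-(I-B)x_k=-(I-B)e_k.$$

We write $\|\cdot\|$ for the 1-norm and always take $x_0=v$. Then $r_0=\alpha(P-I)v$, and $\|r_0\|,\|e_0\|\le2$. We assume $Pv\ne v$, since otherwise $x=v$.

The subspace $\mathcal R=\operatorname{range}(I-P)$ is invariant under $P$ and contains $r_0$ and $e_0$. Let $\|\cdot\|_{\mathcal R}$ be the operator norm on $\mathcal R$, and define

$$h=\max_{y\in\mathcal R,\ \|y\|=1}\ \min\{\|u\|:(I-P)u=y\},\qquad \kappa=\|(I-B)^{-1}\|_{\mathcal R}.$$

The number $h$ is finite for every $P$ and does not depend on $\alpha$. The absolute values of the Taylor coefficients of $(1-z)/(1-\alpha z)$ sum to 2, and $\|I-B\|\le2$. Hence

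$$\tfrac12\le\kappa\le\min\{2h,\ (1-\alpha)^{-1}\}. \tag{2.1}$$

Periodicity alone does not make $h$ large. Choose one node in each closed communicating class of $P$, and let $T$ be the largest expected time to reach the set $D$ of chosen nodes. Then

$$h\le T. \tag{2.2}$$

To see this, let $E$ be the projection that zeroes the coordinates in $D$. For $y\in\mathcal R$ put $s=\sum_{j\ge0}(PE)^jy$ and $u=Es$. Then $\|u\|\le T\|y\|$, and $y-(I-P)u=(I-E)s$ is a vector of $\mathcal R$ supported on $D$. The vector of absorption probabilities into any one class is orthogonal to $\mathcal R$, and on $D$ it is the indicator of the node chosen in that class. Thus $(I-E)s=0$, which proves (2.2).

The power method generates $x^{(0)}=v$ and $x^{(j+1)}=Bx^{(j)}+(1-\alpha)v$, with residuals $B^jr_0$. The convex combination of $x^{(0)},\dots,x^{(N-1)}$ with weights proportional to $\alpha^{-j}$ has residual

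$$\frac{1-\alpha}{\alpha^{-N}-1}\,(P^Nv-v). \tag{2.3}$$

This average is a form of Halpern's iteration.

Two lines of earlier work are relevant. For the inner-outer iteration, convergence without restrictions on the inner tolerance is known; see Bai [1] and also [8]. Hybrids with power steps and further splittings appear in [10, 13]. The convergence factors in these works are functions of the parameters and do not adapt to the graph.

For general fixed-point problems, Halpern-type schemes have optimal worst-case residuals, exactly or up to a constant [4, 11, 14, 15], and can adapt to an unknown contraction factor [7]. The result closest to section 5 is that of Zurek and Chen [16]. For average-reward Markov decision processes, they restart Halpern's iteration whenever the residual halves, and obtain a linear rate governed by a condition number that need not be known. Theorem 5.2(ii) is a bound of that kind for the inner-outer iteration. Theorem 5.2(iii) involves no condition number and can be exponentially smaller than such bounds; we know of no earlier result of that form. Solvers that work with the entries of $P$, such as [5], are outside our comparisons.

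## 3. The inner-outer method in polynomial form

Let $0\le\beta<\alpha$ and write

$$\beta=\alpha\theta,\qquad \theta=1-1/t,\qquad t\ge1.$$

An *outer step* of [9] sets $f=(\alpha-\beta)Px_k+(1-\alpha)v$ and $y_0=x_k$, performs the *inner iterations*

$$y_{i+1}=\beta Py_i+f,\qquad i=0,\dots,m_k-1,$$

and returns $x_{k+1}=y_{m_k}$. Each inner iteration costs one product with $P$. We write $m_k=\infty$ for an exact solve. A step with $m_k=1$ is a power step.

Since $y_1-y_0=r_k$, the inner residual of $y_i$ is

$$f-(I-\beta P)y_i=y_{i+1}-y_i=\theta^iB^ir_k.$$

Thus $x_{k+1}=x_k+\sum_{i<m_k}(\theta B)^ir_k$. Using $I-B=(I-\theta B)-(1-\theta)B$, we obtain

$$r_{k+1}=q_{m_k}(B)r_k,\qquad e_{k+1}=q_{m_k}(B)e_k, \tag{3.1}$$

where

$$q_m(z)=\theta^mz^m+a_m(z),\qquad a_m(z)=(1-\theta)\sum_{i=1}^m\theta^{i-1}z^i. \tag{3.2}$$

For a power series $F$, let $|F|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and bounds both $\|F(P)\|$ and $\|F(B)\|$. We call $F$ a *probability series* if its coefficients are nonnegative and sum to 1.

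The series $q_m$ is the generating function of $\min\{G,m\}$, where $G$ is geometric on $\{1,2,\dots\}$ with mean $t$. Hence errors and residuals never increase in norm, even if $\beta$ changes between steps. The coefficients of $a_m$ decrease from $1/t$, so

$$|a_m|=1-\theta^m,\qquad |(1-z)a_m|=2/t. \tag{3.3}$$

With *inner tolerance* $\eta$, the count $m_k$ is the first $m\ge1$ for which $\|\theta^mB^mr_k\|<\eta$. If $\|r_k\|\ge\eta$, then $\theta\le e^{-1/t}$ gives

$$m_k\le1+t\ln(\|r_k\|/\eta). \tag{3.4}$$

The basic algorithm [9, Algorithm 1] keeps $\beta$ and $\eta$ fixed and stops when $\|r_k\|<\tau$. It uses $1+\sum_k m_k$ products.

## 4. Convergence analysis

In this section $\beta$ is the same in all outer steps. Put

$$\rho=\frac{\alpha-\beta}{1-\beta},\qquad \rho_m=q_m(\alpha)=\rho+(1-\rho)\beta^m.$$

Taking norms in (3.1) gives the known bound $\|e_{k+1}\|\le\rho_{m_k}\|e_k\|$, which for $m_k=\infty$ is the error bound of [9, Lemma 4.1]. Note that $\rho_m\ge\alpha^m$. The bound is attained on fixed vectors of $P$. Our errors lie in $\mathcal R$, however, and there the different powers of $P$ in $q_m$ partly cancel.

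### 4.1. Contraction of the outer iterations

For $0<s<1$ and $2\le m\le\infty$, let

$$g_{s,m}(z)=\frac{1-s}{1-s^m}\sum_{i=1}^m s^{i-1}z^i.$$

We use three facts from [3, Theorem 1.1 and Corollaries 3.2 and 4.3]:

- The largest probability of a distribution on the integers with variance $V$ is at least $(1+12V)^{-1/2}$.
- It is at most $V^{-1/2}$ if the distribution is log-concave, that is, supported on an interval with $\pi_i^2\ge\pi_{i-1}\pi_{i+1}$.
- Convolution preserves log-concavity.

Let $g=g_{s,m}$ have variance $\sigma^2$. The coefficients of $g^i$ are log-concave and hence unimodal, so $|(1-z)g^i|$ is twice the largest of them. Therefore

$$|(1-z)g^i|\le\frac{2}{\sigma\sqrt i},\qquad i\ge1. \tag{4.1}$$

Bounding a residual through the concentration of a sum of independent variables is an idea from the analysis of Krasnosel'skiĭ–Mann iterations [2, 6]. The next lemma lets us use it with unequal inner counts.

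LEMMA 4.1. *Let $g=g_{s,m}$ have variance $\sigma^2$, and let $0<p\le1$. Let $F$ be a finite product of probability series, $j$ of which dominate $pg$ coefficientwise. Then there are probability series $R_i$ with*

$$F=\sum_{i=0}^j\binom ji p^i(1-p)^{j-i}g^iR_i, \tag{4.2}$$

*and every series $a$ with $|a|\le1$ satisfies*

$$|(1-z)aF|\le(1-p)^j\,|(1-z)a|+\frac{3}{\sigma\sqrt{p(j+1)}}. \tag{4.3}$$

*Proof.* Each of the $j$ factors equals $pg+(1-p)R$ for some probability series $R$. Expanding the product gives (4.2).

The term $i=0$ contributes at most the first term of (4.3). For $i\ge1$, (4.1) gives $|(1-z)ag^iR_i|\le2\sqrt2/(\sigma\sqrt{i+1})$. If $J$ is binomial with parameters $j$ and $p$, then

$$\mathbb E\,(J+1)^{-1/2}\le\big(\mathbb E\,(J+1)^{-1}\big)^{1/2}\le\big(p(j+1)\big)^{-1/2}.$$

This proves (4.3). $\square$

THEOREM 4.2. *Let $0<\beta<\alpha<1$ and $x_0=v$, and let the inner counts $m_0,m_1,\ldots\in\{1,2,\dots,\infty\}$ be arbitrary. Fix $2\le m\le\infty$, let $\sigma^2$ be the variance of $g_{\beta,m}$, and put*

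$$p=\frac{\rho(1-\beta^m)}{\rho_m},\qquad \ell=\left\lceil\frac{16h^2}{\sigma^2}\right\rceil.$$

*If $j$ of the counts $m_0,\dots,m_{k-1}$ are at least $m$, then*

$$\|e_k\|\le\min\Big\{1,\ 2\Big(1-\frac p{2\ell}\Big)^j\Big\}\ \rho_{m_0}\cdots\rho_{m_{k-1}}\,\|e_0\| \tag{4.4}$$

*and, independently of the graph,*

$$\|r_k\|\le\Big(2(1-p)^j+\frac3{\sigma\sqrt{p(j+1)}}\Big)\ \alpha\,\rho_{m_0}\cdots\rho_{m_{k-1}}. \tag{4.5}$$

*Proof.* Let $g=g_{\beta,m}$ and $F(z)=\prod_{i<k}q_{m_i}(\alpha z)/\rho_{m_i}$. By (3.1), the first $k$ steps multiply the error and the residual by $\rho_{m_0}\cdots\rho_{m_{k-1}}F(P)$. If $m_i\ge m$, then $\rho_{m_i}\le\rho_m$, and $q_{m_i}(\alpha z)$ dominates

$$(\alpha-\beta)\sum_{l=1}^m\beta^{l-1}z^l=\rho(1-\beta^m)g(z).$$

So Lemma 4.1 applies to $F$. Since $r_0=\alpha(P-I)v$, inequality (4.3) with $a=1$ gives (4.5).

Any $y\in\mathcal R$ equals $(I-P)u$ with $\|u\|\le h\|y\|$. By (4.1),

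$$\|g(P)^\ell\|_{\mathcal R}\le\frac{2h}{\sigma\sqrt\ell}\le\frac12.$$

Since $\mathcal R$ is invariant, $\|g(P)^i\|_{\mathcal R}\le2^{-\lfloor i/\ell\rfloor}\le2\cdot2^{-i/\ell}$. We insert this in (4.2) and use $2^{-1/\ell}\le1-1/(2\ell)$ to get

$$\|F(P)\|_{\mathcal R}\le2\big(1-p+p\,2^{-1/\ell}\big)^j\le2\Big(1-\frac p{2\ell}\Big)^j.$$

Also $\|F(P)\|\le1$, and (4.4) follows because $e_0\in\mathcal R$. $\square$

For exact solves, $p=1$ and $\sigma^2=\beta/(1-\beta)^2$. The bound $\rho^k\|e_0\|$ from [9, Lemma 4.1] then improves, for $k\ge1$, to

$$\|e_k\|\le\min\Big\{1,2\Big(1-\frac1{2\ell}\Big)^k\Big\}\rho^k\|e_0\|,\qquad 
\|r_k\|\le\frac{3\alpha(1-\beta)}{\sqrt{\beta(k+1)}}\,\rho^k. \tag{4.6}$$

The bound on $\|x_{k+1}-x_k\|$ in that lemma improves by the same factor as the error, since $x_1-x_0\in\mathcal R$.

Both gains in (4.6) have the right order. Let $P$ be the directed $n$-cycle and $v$ a coordinate vector, so that $h\le n$ by (2.2). Each exact step multiplies the error component for the eigenvalue $e^{2\pi\imath/n}$ by a number of modulus

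$$\rho\big(1+4\sigma^2\sin^2(\pi/n)\big)^{-1/2}\ge\rho\big(1-2\pi^2\sigma^2/h^2\big).$$

Moreover, as $n\to\infty$, $\|r_k\|$ tends to $\alpha\rho^k|(1-z)g^k|\ge2\alpha\rho^k(1+12k\sigma^2)^{-1/2}$.

Theorem 4.2 also answers the question about the unit circle. Take $\beta=1/2$ and two inner iterations per step. Then $\sigma^2=2/9$, and $p\ge1/2$ for $\alpha\ge2/3$. Hence, for every $P$,

$$\|e_k\|\le2\Big(1-\frac1{4\lceil72h^2\rceil}\Big)^k\|e_0\|\qquad\text{for all }\alpha\in[2/3,1).$$

In contrast, suppose $P$ has an eigenvalue $\lambda\ne1$ of modulus 1 with a left eigenvector not orthogonal to $v$. Then the rate of the power method is exactly $\alpha$.

### 4.2. Total cost of the inner iterations

We now count all products made by the basic algorithm. A large $t$ makes the first inner solve expensive, while a small $t$ makes the cancellation slow. The next theorem quantifies both effects.

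THEOREM 4.3. *Let $0<\tau\le1/2$ and $\beta=\alpha(1-1/t)$.*

(i) *If $t\ge2$ and $\eta=\tau/8$, then for all $P$, $v$, and $\alpha$ the basic algorithm stops after at most*

$$C\Big(t\ln\frac1\tau+\frac1{t\tau^2}\Big) \tag{4.7}$$

*products, where $C$ is an absolute constant.*

(ii) *Let $P$ be the directed $n$-cycle, let $v$ be a coordinate vector, and let $\alpha^n\ge1/2$. Suppose that, with any choice of inner counts, an outer iterate has residual norm below $\tau$ after $S\le n-2$ inner iterations in total. Then $S>(\tau^{-2}-1)/(12t)$. If $t\ge2$, then also $S>t\log_4(1/\tau)$.*

*Proof.* (i) For $t\ge2$ we have $1/4\le\theta^t\le e^{-1}$. Every executed step starts with $\|r_k\|\ge\tau=8\eta$. By (3.4), step 0 costs at most $1+t\ln(16/\tau)$. Put $m=\lceil t\rceil$, and call a later step *short* if $m_k<m$ and *long* otherwise.

A short step has $m_k<t$, so $\theta^{m_k}\ge1/4$. By (3.1)–(3.3),

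$$\|r_{k+1}\|\le\eta+\tfrac34\|r_k\|\le\tfrac78\|r_k\|.$$

Thus there are at most $1+\log_{8/7}(2/\tau)$ short steps, each costing less than $t$.

For a long step, $q_{m_k}$ dominates $a_m=(1-\theta^m)g$, and hence $g/2$, where $g=g_{\theta,m}$. Each of the $m$ nonzero coefficients of $g$ is at least $\theta^{m-1}/m\ge1/(4m)$. Comparison with the uniform distribution gives $\sigma^2\ge(m^2-1)/48\ge t^2/64$.

Let $k\ge1$, and suppose that $j$ of the steps $1,\dots,k-1$ are long. The residual $r_1$ differs from $-a_{m_0}(B)(I-B)e_0$ by less than $\eta$ in norm. Apply (4.3) with $a=a_{m_0}$, $F=q_{m_1}\cdots q_{m_{k-1}}$, and $p=1/2$. Since $\|e_0\|\le2$,

$$\|r_k\|\le\eta+2\Big(2^{-j}\,\frac2t+\frac{24\sqrt2}{t\sqrt{j+1}}\Big)\le\eta+\frac{72}{t\sqrt{j+1}}.$$

If step $k$ is executed, then $\eta\le\|r_k\|/8$, so $\|r_k\|\le83/(t\sqrt{j+1})$.

Put $J=(83/(t\tau))^2$. The $i$th long step starts with $\tau\le\|r_k\|\le\tau\sqrt{J/i}$, which forces $i\le J$. By (3.4) and $\sum_{i\le J}\ln(J/i)\le J$, the long steps cost at most

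$$\sum_{1\le i\le J}\Big(1+t\ln8+\frac t2\ln\frac Ji\Big)\le4tJ.$$

Adding the three contributions gives (4.7).

(ii) Let $F=\sum_iF_iz^i$ be the product of the polynomials $q_{m_k}$ used. Its degree is at most $S$, and $v,Pv,\dots,P^{S+1}v$ are distinct coordinate vectors. So the residual norm equals

$$\alpha\,|(1-z)F(\alpha z)|\ge2\alpha^{S+1}\max_iF_i\ge\max_iF_i.$$

The variance of $q_m$ is at most $\mathbb E\min\{G,m\}^2\le mt$. Thus $F$ has variance at most $St$, and $\max_iF_i\ge(1+12St)^{-1/2}$. For $t\ge2$ we also have $F_S\ge\theta^S\ge4^{-S/t}$. Both claims follow from $\max_iF_i<\tau$. $\square$

Taking $n$ large and $\alpha$ near 1 shows that (4.7) is sharp up to a constant for every $t\ge2$. For $\beta=\alpha/2$ it has order $\tau^{-2}$. The choice $t=\tau^{-1}/\sqrt{\ln(1/\tau)}$ gives

$$\Theta\big(\tau^{-1}\sqrt{\ln(1/\tau)}\,\big). \tag{4.8}$$

By part (ii) with $n\ge\tau^{-2}+2$, no fixed $\beta\in[0,\alpha)$ has a worst case of smaller order, whatever the inner stopping rule.

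## 5. Adaptive inner-outer acceleration

To improve on (4.8), $\beta$ must vary. In this section we give a rule for varying it and then examine how far its guarantees could be improved.

### 5.1. Inner-outer power iterations with doubling

The rule rests on the fact that one outer step does nearly as well as any correction of moderate norm.

LEMMA 5.1. *Suppose an outer step with $\beta=\alpha(1-1/t)$ and inner tolerance $\eta$ takes the residual $r$ to $r'$. Then, for every vector $u$,*

$$\|r'\|\le\eta+\|r-(I-B)u\|+\frac2t\|u\|.$$

*Proof.* If the step makes $m$ inner iterations, then by (3.1) and (3.2),

$$r'=\theta^mB^mr+a_m(B)\big(r-(I-B)u\big)+a_m(B)(I-B)u.$$

The first term has norm below $\eta$. The other two are bounded by (3.3). $\square$

Algorithm 1 doubles $t$ until the residual has halved, and then resets it. It also takes power steps before each outer step. Alternating the two kinds of step follows [10], and restarting on a halved residual is the test used in [16]. As in [9], the only working vectors are $x$, $y$, and $f$.

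**Algorithm 1.** Adaptive inner-outer power iteration. Here `res` denotes the current value of $\|\alpha y+(1-\alpha)v-x\|$.

```
Input: P, α, τ, v          Output: x
 1: x ← v;  y ← Px;  if res < τ, return
 2: loop
 3:     δ ← res;  t ← 1
 4:     repeat
 5:         do 3t times:  x ← αy + (1−α)v;  y ← Px;  if res < τ, return
 6:         β ← α(1 − 1/t);  f ← (α−β)y + (1−α)v
 7:         repeat  x ← f + βy;  y ← Px  until ‖f + βy − x‖ < δ/8
 8:         if res < τ, return
 9:         t ← 2t
10:     until res ≤ δ/2
11: end loop
```

Let $N_{\rm pow}=1+\min\{j:\|B^jr_0\|<\tau\}$ be the number of products the power method needs to pass the same stopping test.

THEOREM 5.2. *For every column stochastic $P$, probability vector $v$, $\alpha\in(0,1)$, and $0<\tau\le\|r_0\|$, Algorithm 1 stops, and its number $N$ of products satisfies all of the following.*

(i) $N<2N_{\rm pow}$.

(ii) $N\le445\,\kappa\ln\big(1+\frac2{\kappa\tau}\big)\le890/\tau$.

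(iii) *If $L\ge0$ and $M\ge1$ are integers and some convex combination of $x^{(L)},\dots,x^{(L+M)}$ has residual norm at most $\tau/4$, then*

$$N\le4L+384\,M\log_2(4/\tau).$$

*Proof.* Call one pass through lines 5–9 a *round*, and one pass through lines 3–10 a *stage*. Within a stage all residuals have norm at most $\delta$. Since $\theta^{3t}\le e^{-3}<1/8$, line 7 makes at most $3t$ products. This has two consequences:

- The products made in line 7 never outnumber the power steps made in line 5.
- A round costs at most $6t$, so a stage whose last round has parameter $t$ costs at most $12t-6$.

By (3.1), once $j$ power steps have been taken in total, every subsequent residual has the form

$$F(B)B^jr_0,\qquad F\text{ a probability series}. \tag{5.1}$$

(i) By (5.1), the algorithm stops after at most $N_{\rm pow}-1$ power steps. Thus $N\le1+2(N_{\rm pow}-1)$.

(ii) Fix a stage and put $\mu=\min\{\kappa,2/\delta\}\ge1/2$. In Lemma 5.1 take $u$ to be minus the error on entering line 6. Then $r=(I-B)u$ and $\|u\|\le\min\{\kappa\|r\|,2\}\le\mu\delta$, so

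$$\|r'\|\le\delta/8+2\mu\delta/t.$$

Any round with $t\ge16\mu/3$ therefore ends the stage. The last parameter is at most $32\mu/3$, and the stage costs at most $128\mu-6$.

Number the stages backwards from $i=0$. Stage $i$ has $\delta\ge2^i\tau$. Including the product in line 1,

$$N\le128\,\kappa\sum_{i\ge0}\min\{1,2^{-i}w\},\qquad w=\frac2{\kappa\tau}.$$

The function $\psi(s)=\ln(1+s)-\ln(1+s/2)$ is increasing and concave on $[0,\infty)$, with $\psi(0)=0$. Hence $\min\{1,s\}\le\psi(s)/\psi(1)$. The sum of the values $\psi(2^{-i}w)$ telescopes to $\ln(1+w)$, and $128/\ln(4/3)<445$. The second inequality follows from $\ln(1+w)\le w$.

(iii) Let $c_0,\dots,c_M$ be the weights and put $q(z)=\sum_jc_jz^j$, so that $\|q(B)B^Lr_0\|\le\tau/4$. Call a round *late* if at least $L$ power steps have been taken in total when it reaches line 6. By (5.1), the residual $r$ at that point satisfies $\|q(B)r\|\le\tau/4\le\delta/4$. The vector

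$$u=\sum_{j=1}^Mc_j(I+B+\dots+B^{j-1})\,r$$

satisfies $r-(I-B)u=q(B)r$ and $\|u\|\le M\delta$. Lemma 5.1 gives

$$\|r'\|\le\delta/8+\delta/4+2M\delta/t.$$

So a late round with $t\ge16M$ ends its stage, and any round that follows a late round has $t<32M$.

If fewer than $L$ power steps are ever taken, then $N<2L$ and we are done. Otherwise, for $L\ge1$, consider the round containing the $L$th power step, and let $t$ be its parameter. The earlier rounds contain at most $L-1$ power steps, so they cost at most $2L-2$. Those in the same stage contain $3(t-1)$ power steps, so $6t\le2L+4$. At most $4L+3$ products have therefore been made by the end of this round, and every remaining round has $t<32M$. For $L=0$, both conclusions hold after line 1.

The remaining rounds cost at most $384M-6$ per stage. There is at least one stage, and there are at most $1+\log_2(\|r_0\|/\tau)\le\log_2(4/\tau)$ stages. Summing proves (iii). $\square$

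The output has error below $\kappa\tau$. By (ii), an error $\varepsilon$ is thus reached within $O(\kappa\ln(1+2/\varepsilon))$ products, where $\kappa\le2h$ for all $\alpha$. The factors $\rho_m$ give such a bound only with $(1-\alpha)^{-1}$ in place of $\kappa$.

The weights in (iii) may depend on $P$, $v$, $\alpha$, and $\tau$ in any way. The comparison therefore covers damped power iterations, Halpern iterations with any weights and restarts, and inner-outer iterations with any $\beta_k\in[0,\alpha)$ and finite inner counts. After $M$ steps costing one product each, every such method holds a convex combination of $x^{(0)},\dots,x^{(M)}$. A related principle, that simple averaging competes with optimal stopping rules for mixing a Markov chain, is due to Lovász and Winkler [12].

### 5.2. Lower bounds

We show that Theorem 5.2(ii) is optimal up to a constant among Krylov methods with normalized output, on each class $\kappa\le K$ with $2\le K\le(1-\alpha)^{-1}$. This argument adapts the shift constructions of [11, 14]. We also show that no choice of inner-outer parameters removes the logarithm from Theorem 5.2(iii).

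PROPOSITION 5.3. (i) *Let $1<K\le(1-\alpha)^{-1}$ and $\tau>0$. There are $P$ and $v$ with $\kappa\le K$ and the following property. If $\hat x\in\operatorname{span}\{v,Pv,\dots,P^{N-1}v\}$ has entries summing to 1 and residual norm below $\tau$, then*

$$N>(K-1)\ln\Big(1+\frac2{K\tau}\Big).$$

(ii) *Let $P$ be the directed 4-cycle, let $v$ be a coordinate vector, and let $\alpha\ge5/6$. Then $x$ is a convex combination of $x^{(0)},\dots,x^{(3)}$. However, any sequence of outer steps with $\beta_k\in[0,\alpha)$ and $S$ inner iterations in total leaves a residual of norm at least $9^{-S}$.*

*Proof.* (i) Put $\gamma=1-1/K\le\alpha$ and choose $n\ge2+(K-1)\ln(1+2/(K\tau))$. Let $Z$ be the cyclic shift on the nodes $0,\dots,n-1$, let $v$ be the coordinate vector of node 0, and set

$$P=\frac\gamma\alpha Z+\Big(1-\frac\gamma\alpha\Big)v\mathbf 1^T,$$

where $\mathbf 1$ is the vector of ones. Vectors in $\mathcal R$ sum to zero, so $B=\gamma Z$ on $\mathcal R$ and $\kappa\le K$.

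We may assume $N<n$. Then $\hat x$ is supported on $0,\dots,N-1$, and its residual $r=(1-\gamma)v-\hat x+\gamma Z\hat x$ is supported on $0,\dots,N$. The entries of $r$ satisfy $\sum_ir(i)=0$ and $\sum_i\gamma^{-i}r(i)=1-\gamma$. Hence

$$1-\gamma=\sum_{i=0}^N\Big(\gamma^{-i}-\frac{1+\gamma^{-N}}2\Big)r(i)\le\frac{\gamma^{-N}-1}2\,\|r\|.$$

Thus $\gamma^{-N}>1+2/(K\tau)$. The claim follows from $\ln(1/\gamma)\le1/(K-1)$.

(ii) The first assertion is (2.3) with $N=4$. For the second, summing (3.2) gives

$$q_m(z)=\frac{z\,d(z)}{1-\theta z},\qquad d(z)=1-\theta+\theta^mz^{m-1}(1-z).$$

Take $z=\alpha\imath$. The imaginary part of $d(z)$ has modulus at least $(\theta\alpha)^m$. If $\theta\le1/4$, then $d(z)$ has modulus at least $(3-\sqrt2)/4>1/4$. So for every $\theta$ its modulus is at least $(\alpha/4)^m$. It follows that $q_m(\alpha\imath)$ has modulus at least $(\alpha/\sqrt2)(\alpha/4)^m\ge9^{-m}$.

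The matrix $P$ has a left eigenvector $\phi$ for the eigenvalue $\imath$ whose entries have modulus 1, and $\phi^Tr_0$ has modulus $\alpha\sqrt2>1$. Multiplying (3.1) by $\phi^T$ finishes the proof. $\square$

## 6. An example

The following graph separates Theorem 5.2(iii) from bounds based on conditioning. Let $0<\tau\le1/2$ and $\alpha=1-\tau$. One component has three nodes and the links $0\to1$, $1\to2$, $2\to1$. The other is a directed cycle of length $n\ge1/\tau$. Let $v$ put mass $1-\tau/8$ on node 0 and mass $\tau/8$ on one node of the cycle.

The power iterate $x^{(j)}$ has residual norm exactly $2\alpha^{j+1}$. In (2.3) we have $\|P^Nv-v\|\ge2-\tau/4$, so that average cannot meet the tolerance before $\alpha^{-N}>2$. The eigenvalue $e^{2\pi\imath/n}$ gives $\kappa\ge(\tau+2\pi/n)^{-1}\ge1/(8\tau)$.

On the other hand, $(\alpha x^{(1)}+x^{(2)})/(1+\alpha)$ has zero residual on the small component and residual norm at most $\tau/4$ on the cycle. Theorem 5.2(iii) therefore applies with $L=M=1$. Table 6.1 collects the results.

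TABLE 6.1. *Products needed to reach residual $\tau$ in the example.*

| Method or bound | Products |
|---|---|
| Power method | $\Theta(\tau^{-1}\log(1/\tau))$ |
| Halpern average (2.3) | $\Omega(\tau^{-1})$ |
| Value of a bound of the form $\kappa\log(1/\tau)$ | $\Omega(\tau^{-1}\log(1/\tau))$ |
| Algorithm 1 | $O(\log(1/\tau))$ |

The third row compares guarantees only. It does not say that restarted Halpern iteration is slow on this graph.

## 7. Conclusions

Started from the teleportation vector, the inner-outer iteration keeps its error in the range of $I-P$. On that subspace, outer steps with at least two inner iterations converge at a strictly better rate than the known contraction factor, and on each graph the gain persists as $\alpha\to1$. A fixed inner damping factor misses the optimal worst-case order $1/\tau$ by a factor of $\sqrt{\log(1/\tau)}$. A doubling rule removes this loss without extra storage and stays within a factor of two of the power method. It also matches every convex average of power iterates, up to a logarithmic factor in work and a factor of four in tolerance.

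We have not optimized the constants or tested Algorithm 1 on Web graphs. It remains open whether similar instance-wise bounds hold for the inner-outer Gauss–Seidel iteration, where the steps no longer commute.
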